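# Errors Are as Easy as Erasures: Polynomial-Time Decoding of Analog Polar Codes and of Every Integer Measurement Matrix

Claude

*Autonomous unpublished manuscript*

*Abstract*—The analog polar code of Li, Mahdavifar and Kang achieves the dimension rate $1-p$ of the sparse additive noisy channel (SANC), but no polynomial-time decoder was known for it. We give one that works for all integer codes. For every integer measurement matrix and every support, lattice reduction solves $\mathcal L_0$-minimization in polynomial time from polynomially many bits of the measurements, provided that the nonzero amplitudes have bounded densities. Hence every integer code that achieves capacity for erasures achieves it for errors, efficiently. This includes analog polar codes and real Reed–Muller codes. An $L$-sparse vector of length $M$ is recovered from $L+O(\log M)$ random-sign measurements or from $L+1$ Fourier coefficients. Mixtures of finitely many atoms with a bounded density are recovered within one measurement of the information-theoretic minimum. In contrast, decoders that only test linear equalities need exponentially many tests in the inverse gap to capacity, whatever the code. We show that successive cancellation with bounded lists attains this exponent within a factor of two, in $O(M\log M)$ operations at any fixed gap.

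## I. Introduction

Noiseless compressed sensing (CS) seeks a vector $\mathbf e\in\mathbb R^M$ with $L$ nonzero entries from $P$ measurements

$$\mathbf y=\mathbf{Fe}.\tag{1}$$

If the nonzero amplitudes are continuously distributed, $P=L+1$ measurements in general position determine $\mathbf e$ almost surely [2], [3]. It is then the solution of

$$\min\|\mathbf z\|_0\quad\text{s.t.}\quad \mathbf{Fz}=\mathbf y.\tag{2}$$

Problem (2) is NP-hard [4], and its efficient substitutes use more measurements. Prony's method needs $2L$. Basis pursuit with a Gaussian matrix needs about $2L\ln(M/L)$ when $L/M$ is small [5]. Message passing with an i.i.d. matrix also stops above the rate $L/M$, and the range in between is known as the hard phase [6]. The limit has been approached by designing the matrix around the decoder, for instance by spatial coupling [6], [7].

Li, Mahdavifar and Kang [1] studied (1) as a coding problem over $SANC(p)$, which adds continuous noise to each symbol with probability $p$. They showed that its mutual information dimension (MID) polarizes like the capacity of the binary erasure channel (BEC), and obtained an explicit code of dimension rate $1-p$. So a corrupted real symbol costs no more rate than an erased one. Their decoder, however, enumerates exponentially many submatrices. They left open both efficient decoding and the optimality of successive cancellation (SC).

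In this paper, we prove that errors and erasures are also equivalent computationally. For every integer matrix and every support, (2) can be solved in polynomial time when the amplitudes are diffuse (Theorem 1). The error probability of this decoder is bounded by the erasure failure probability of the same code, up to small losses (Theorem 2). This gives an efficient decoder for the code of [1], with no change to the code. It also removes the noiseless hard phase for random-sign matrices and halves Prony's count for signals on a grid. The price is precision: the decoder reads polynomially many bits of each measurement, and tolerates only exponentially small dense noise.

The paper is organized as follows. Section II fixes the model, and Section III presents the decoder. Section IV applies it to particular matrices and to discrete-continuous mixtures. Section V treats decoders based on equality tests, including SC with bounded lists. Section VI concludes, and the longer proofs are in the appendices.

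We now discuss related work. Haghighatshoar and Abbe [8] independently proved polarization of information dimension. Yuan *et al.* [9] proved that exact analog SC achieves the limit. Their $O(M\log M)$ count is of operations on probability distributions, and one such operation can square the number of atoms. Verification decoders [10], [11] exploit the fact that continuous noise causes no accidental coincidences. Metzner and Kapturowski [12] turn errors into erasures for any linear code, given as many independent syndromes with a common error support as there are errors. We obtain the same effect from one real syndrome.

Our tool is integer relation finding [13], [14]. The lattice step is not new. It is the orthogonal-lattice step of Nguyen and Stern's attack on hidden subset sums [15], and a similar step reconstructs graphs from generic edge lengths in [16]. The observation here is that this step alone solves sparse decoding, for all matrices and supports. Lattice reduction has also been used for subset sums [17], [18] and for regression with coefficients in a known discrete set [19]. There the *signal* is discrete. Here the signal is continuous, and we use the discreteness of the *matrix*.

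Logarithms are binary, $h$ is the binary entropy, and $\|\cdot\|$ is the Euclidean norm. We write $\mathbf a\cdot\mathbf b=\sum_j a_jb_j$, also for complex vectors.

## II. Errors, Erasures and Closures

We use the duality of [1]. A linear analog code is a subspace $\ker\mathbf F\subset\mathbb R^M$, and its dimension rate is its dimension divided by $M$. A received word $\mathbf w=\mathbf c+\mathbf e$ has syndrome $\mathbf y=\mathbf{Fw}=\mathbf{Fe}$. A decoder is a measurable map from $\mathbf y$ to an estimate of $\mathbf e$.

Across $SANC(p)$, with $0<p<1$, the support $S$ of $\mathbf e$ contains each index independently with probability $p$. The amplitudes on $S$ are independent, with densities bounded by a constant $\rho\ge1$. They are Gaussian in [1].

*Definition 1* (*Closure*): Let $\mathbf f_1,\dots,\mathbf f_M$ be the columns of $\mathbf F$. Put

$$V_S=\operatorname{span}\{\mathbf f_i:i\in S\},\qquad \operatorname{cl}(S)=\{i:\mathbf f_i\in V_S\}.$$

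A set is *independent* if its columns are linearly independent.

A receiver that is told $S$ can correct the erasures on $S$ exactly when $S$ is independent. The erasure failure probability is therefore

$$P_{\rm era}(p)=\Pr\{S\text{ is dependent}\}.$$

*Definition 2* (*Diffuse amplitudes*): A random vector $\mathbf e$ is *$(t,\kappa)$-diffuse on $S$* if, for each $i\in S$, the conditional law of $e_i$ given the other entries puts mass at most $\kappa$ on every closed ball of radius $2^{-t}$.

Given $S$, the SANC noise is $(t,\rho2^{1-t})$-diffuse for every $t$.

## III. Polynomial-Time Decoding of Every Integer Code

### A. The Lattice Decoder

An integer vector $\mathbf a$ orthogonal to $V_S$ satisfies $\mathbf a\cdot\mathbf y=0$. For any other integer vector, $\mathbf a\cdot\mathbf y$ is a nonzero integer combination of the amplitudes, and is unlikely to be very small. Thus the short integer relations among the measurements identify $V_S$.

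Let $\mathbf F$ have integer entries of modulus at most $B\ge1$. A rational matrix is first scaled to this form.

Description of the lattice decoder with precision $T$:

---

1. Obtain integers $\tilde y_j$ with $|\tilde y_j-2^Ty_j|\le2$.
2. Compute an LLL-reduced basis of the lattice $\{(\mathbf a,\mathbf a\cdot\tilde{\mathbf y}):\mathbf a\in\mathbb Z^P\}$.
3. Let $\mathcal K$ consist of the parts $\mathbf a$ of the basis vectors of norm at most $3P\,2^{P/2}(PB)^P$.
4. Set $\hat S=\{i:\mathbf a\cdot\mathbf f_i=0\text{ for all }\mathbf a\in\mathcal K\}$.
5. Choose a maximal independent set $I\subset\hat S$. Let $\mathbf R$ be a rational left inverse of $\mathbf F_I$, padded with zero rows. The estimate is $\mathbf{Ry}$.

---

*Theorem 1*. There is an absolute constant $c$ with the following property. Let $\mathbf F$ be any $P\times M$ integer matrix with entries bounded by $B$, and put $\lambda=P\log(2PB)$. Let $S$ be any set, and let $\mathbf e$ vanish off $S$ and be $(t,\kappa)$-diffuse on $S$. Take $T=\lceil t+c\lambda\rceil$. Then, with probability at least $1-2^{cP\lambda}\kappa$,

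- $\hat S=\operatorname{cl}(S)$, and
- $\mathbf{Ry}$ is a minimizer of (2).

The number of bit operations used to compute $\hat S$ and $\mathbf R$ is polynomial in $M$, $P$, $\log B$, $t$ and $\log(2+\|\mathbf y\|)$.

Proof. In Appendix I.

Across SANC we take $t=\lceil cP\lambda+\log\rho\rceil+M+1$. The exceptional probability is then at most $2^{-M}$. The estimate $\mathbf{Ry}$ can be evaluated to any accuracy by reading correspondingly many bits of $\mathbf y$.

*Remark 1*: An adversary may choose the matrix, the support and the amplitudes. If each amplitude is then perturbed by independent uniform noise of width $2^{-\operatorname{poly}(M)}$, the running time is still polynomial. The theorem also covers amplitudes that are independent random integers with $\lceil cP\lambda\rceil+M$ bits. The hardness in [4] thus depends on the special amplitudes of the hard instances.

*Remark 2*: Polynomial precision cannot be avoided in general, even with unlimited computation. Let $S$ be a uniform $L$-set, with i.i.d. amplitudes uniform on $[0,1]$. The vector $\lfloor2^T\mathbf y\rfloor$ takes at most $(3LB2^T)^P$ values. Given an independent $S$, each value has probability at most $2^{-TL}$, because some $L\times L$ minor of $\mathbf F_S$ is a nonzero integer. So the probability that $S$ is independent and is identified from $\lfloor2^T\mathbf y\rfloor$ is at most

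$$(3LB)^P\,2^{T(P-L)}\Big/\binom ML.$$

For $B=1$, $M=L^4$ and $P=L+\lceil2\log M\rceil$, success requires $T\ge(1/4-o(1))L$.

### B. Equivalence of Errors and Erasures

*Theorem 2*. Let $\mathbf F$ be any integer matrix. Across $SANC(p)$, every decoder has $P_e\ge P_{\rm era}(p)$. For every $p'\in(p,1)$, the lattice decoder has

$$P_e\le\min\left\{\frac Mp\,P_{\rm era}(p),\ \frac{P_{\rm era}(p')}{p'-p}\right\}+2^{-M}.\tag{3}$$

Proof. Suppose $S$ is dependent, and fix a nonzero vector in $\ker\mathbf F_S$. The correctly decoded amplitude vectors meet each line in that direction at most once. By Fubini's theorem they form a null set. This proves the lower bound.

If $\operatorname{cl}(S)$ is independent, it equals $S$. On the event of Theorem 1 we then have $I=S$ and $\mathbf{Ry}=\mathbf e$. Otherwise, $S\cup\{i\}$ is dependent for some $i$. For each fixed $i$,

$$\Pr\{S\cup\{i\}\text{ is dependent}\}=\Pr\{S\text{ is dependent}\mid i\in S\}\le P_{\rm era}(p)/p.$$

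A union bound gives the first term of (3).

For the second term, add each index outside $S$ independently with probability $(p'-p)/(1-p)$. The resulting set has the law of the support of $SANC(p')$. If some $S\cup\{i\}$ is dependent, the new set is dependent with conditional probability at least $p'-p$. ∎

## IV. Optimal Measurement Matrices with Efficient Recovery

### A. Analog Polar and Reed–Muller Codes

Let $M$ be a power of two. Let $\mathbf H$ be the polar transform of [1], the bit-reversed Kronecker power of $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ over $\mathbb R$. For $0<\beta<1/2$, the code $\mathcal C_{p,\beta}$ of [1] is spanned by the columns of $\mathbf H$ whose synthesized $BEC(p)$ has erasure probability at most $2^{-M^\beta}/M$. By [20], its rate is at least $1-p-O(M^{-\gamma})$ for some $\gamma=\gamma(\beta)>0$. The rows of $\mathbf H^{-1}$ at the other indices form a measurement matrix with entries $0,\pm1$.

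*Corollary 1*. The code $\mathcal C_{p,\beta}$ is decodable across $SANC(p)$ in polynomial time, with precision $T=O(M^2\log M)$ and

$$P_e\le(M/p)\,2^{-M^\beta}+2^{-M}.$$

Proof. As noted in [1], a $0/1$ matrix with full column rank over $\mathbb F_2$ has an odd maximal minor, and so has full column rank over $\mathbb R$. Apply this to the unerased rows of the generator matrix. Then $P_{\rm era}(p)$ is at most the binary failure probability, which is at most $2^{-M^\beta}$ by the SC union bound. Now use (3). ∎

The second term of (3) transfers every capacity-achieving family of linear codes on the BEC in the same way.

*Corollary 2*. Consider real Reed–Muller codes, the evaluations on $\{0,1\}^{\log M}$ of real polynomials of at most a given degree. If their rates tend to a limit in $(0,1-p)$, they are decodable across $SANC(p)$ in polynomial time with $P_e\to0$.

Proof. Choose $p'>p$ with the limiting rate below $1-p'$. The binary Reed–Muller codes have vanishing block erasure probability on $BEC(p')$ [21]. Lift their monomial generator matrices as above. Cramer's rule gives integer parity-check matrices with polynomially many bits, and (3) applies. ∎

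For comparison, polynomial-time decoding of constant-rate binary Reed–Muller codes from random bit flips is described as open in [22].

### B. Random-Sign and Fourier Measurements

*Corollary 3*. Let $\mathbf F$ have i.i.d. uniform $\pm1$ entries. Let $\mathbf e$ be independent of $\mathbf F$, with any fixed support of size $L$ and independent amplitudes of bounded density. The lattice decoder recovers $\mathbf e$ except with probability $M2^{L-P}+2^{-M}$.

Proof. A subspace of dimension at most $L$ contains at most $2^L$ sign vectors, since some $L$ coordinates determine the rest. Expose the columns in $S$ first. Each of them lies in the span of its predecessors with probability at most $2^{L-P}$. Each remaining column lies in $V_S$ with at most that probability. Outside these $M$ events, $\operatorname{cl}(S)=S$ is independent. ∎

Thus $L+\lceil2\log M\rceil$ unstructured measurements suffice. The method also extends beyond rational entries.

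*Theorem 3*. Let $\mathbf F$ consist of $P$ consecutive rows of the $M$-point DFT matrix, or of any $P$ rows if $M$ is prime. Let $\mathbf e$ have any support of size at most $P-1$, with independent real or complex amplitudes of bounded density. Then $\mathbf e$ is recovered in polynomial time with probability at least $1-2^{-M}$.

Proof. In Appendix II.

In coding terms, a Reed–Solomon code over $\mathbb C$ evaluated at the roots of unity, with redundancy $P$, efficiently corrects $P-1$ diffuse errors at arbitrary positions. The classical radius is $P/2$.

### C. Discrete-Continuous Mixtures

Now let the entries of $\mathbf e$ be i.i.d. as follows. With probability $p$, an entry has a bounded density. Otherwise it lies in a fixed known set $\{\theta_1,\dots,\theta_q\}\subset\mathbb R$, whose digits are available to the decoder. This is the mixture model of [2], [3], in which the optimal measurement rate is $p$.

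*Theorem 4*. Let the entries of $\mathbf F$ be independent integers bounded by $2^{\operatorname{poly}(M)}$, each taking any given value with probability at most $2^{-b}$. Suppose $b\ge c'q^2M^2$, where $c'$ is an absolute constant. Then a polynomial-time decoder has

$$P_e\le\Pr\{\operatorname{Bin}(M,p)\ge P\}+2^{-M}.$$

Every real $P\times M$ matrix, with any decoder, has $P_e\ge\Pr\{\operatorname{Bin}(M,p)\ge P+1\}$.

Proof. In Appendix III.

A Gaussian matrix that is truncated and quantized to $O(q^2M^2)$ bits before use satisfies the hypothesis. Apart from the term $2^{-M}$, it is within one measurement of optimal at every block length.

## V. Decoding by Equality Tests

### A. A Lower Bound for All Codes

The decoder in [1, Theorem 2] looks for coincidences between linear functions of the received word. So do the real-valued versions of the decoders in [10], [11]. We show that no decoder of this kind can replace the lattice decoder.

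*Definition 3* (*Equality-test decoder*): Such a decoder adaptively asks at most $Q$ questions of the form "is $\mathbf a\cdot\mathbf y=0$?", with $\mathbf a\in\mathbb R^P$. It outputs $\mathbf{Ry}$, where $\mathbf R$ is determined by the answers. All other computation is free.

*Theorem 5*. Fix $p$. Let $\mathbf F$ be any real matrix with $P\le(p+\varepsilon)M$ rows, where $\varepsilon=\varepsilon_M\le1$ and $\varepsilon\sqrt M\to\infty$. An equality-test decoder with $P_e\le1/2$ across $SANC(p)$ satisfies

$$Q+2M\ \ge\ \frac{\varepsilon^2M}{27}\,2^{(1-o(1))h(p)/\varepsilon}.$$

Proof. In Appendix IV.

Polynomially many tests therefore require $pM+\Omega(M/\log M)$ measurements. On $\mathcal C_{p,\beta}$, whose gap is polynomially small, every reliable equality-test decoder needs $2^{M^{\Omega(1)}}$ tests.

### B. SC Decoding with Bounded Lists

We next show that analog polarization nearly meets this bound. The decoder follows the usual SC schedule, with frozen symbols equal to zero.

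A message about a symbol is a list of candidate values $c_i$ with weights $\pi_i$, together with a weight $\pi_*$ for "none of these". The weights sum to one. The channel message has one candidate, the received symbol, with weight $1-p$.

Consider one polar step $(z,z')=(x_1+x_2,x_2)$, with incoming messages $(c,\pi)$ and $(c',\pi')$. Put $D=1-(1-\pi_*)(1-\pi'_*)$.

---

- *Minus step, for $x_1$.* The candidates are $c_i-c'_j$, with weights $\pi_i\pi'_j$. The weight of $*$ is $D$.
- *Plus step, for $x_2$ given $x_1$.* Test whether $c_i-c'_j=x_1$ for some pair. If so, output $c'_j$ with weight one. Otherwise, output the candidates $c_i-x_1$ and $c'_j$, with weights $\pi_i\pi'_*/D$ and $\pi_*\pi'_j/D$. The weight of $*$ is then $\pi_*\pi'_*/D$.
- *Pruning, after each step.* In *list mode*, discard the candidates of weight below $1/\Lambda$. In *single mode*, keep only a heaviest candidate, if there is one. Add the discarded weight to $*$.

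---

Each information symbol is set to its heaviest candidate, or to zero if there is none. The mode of each synthesized channel is fixed in advance, as described in Appendix V. Run on a fixed linear preimage of $\mathbf y$, this is an equality-test decoder. It does not use the amplitude distribution.

*Theorem 6*. Fix $p$, $\beta\in(0,1/2)$ and $\varepsilon\in(0,1/2]$. There is a threshold $\Lambda\le\varepsilon^{-O(1)}2^{h(p)/\varepsilon}$ such that, for all large $M$, the code $\mathcal C_{p,\beta}$ has a polar subcode with the following properties:

- its dimension rate is at least $1-p-\varepsilon$;
- the decoder above has $P_e\le2^{-M^\beta}$ across $SANC(p)$;
- decoding takes $O(\Lambda^2M\log M)$ real arithmetic operations and comparisons.

Proof. In Appendix V.

## VI. Concluding Remarks

The equality between the MID of SANC and the capacity of the BEC has a computational counterpart. For an integer analog code, locating diffuse errors reduces in polynomial time to correcting erasures. In the noiseless model, a measurement matrix therefore only has to be a good erasure code. Equality tests cannot achieve this reduction, and SC with bounded lists has the best possible exponent among such decoders up to a factor of two.

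Our results do not cover matrices with exact real Gaussian entries, or dense noise of constant or inverse-polynomial variance. They are consistent with a hard phase in those settings. It remains open how many bits of precision an efficient decoder needs for a random-sign matrix at a fixed gap to capacity.

## Appendix I
### Proof of Theorem 1

We use the following facts from [13]. Given a basis of an integer lattice of rank $n$, the LLL algorithm computes in polynomial time a basis $\mathbf b_1,\dots,\mathbf b_n$ whose Gram–Schmidt vectors $\mathbf b_j^*$ satisfy

$$\|\mathbf b_i\|^2\le2^{j-1}\|\mathbf b_j^*\|^2\qquad(i\le j).\tag{4}$$

The next lemma is stated generally enough for Appendices II and III.

*Lemma 1*. Let $\boldsymbol\xi=\mathbf G\mathbf e_S+\mathbf g\in\mathbb C^n$, where $\mathbf G$ and $\mathbf g$ are fixed and $\mathbf e$ is $(t,\kappa)$-diffuse on $S$. Let $U\ge1$, $U'=3n2^{n/2}U$ and $0<\eta\le1$. Assume that every $\mathbf a\in\mathbb Z^n$ with $\|\mathbf a\|\le U'$ has either $\mathbf a^T\mathbf G=0$ or $\|\mathbf a^T\mathbf G\|_\infty\ge\eta$.

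Let $T\ge t+\log(3nU'/\eta)$, and let $\tilde\xi_j$ be Gaussian integers with $|\tilde\xi_j-2^T\xi_j|\le2$. Reduce the lattice of vectors

$$\mathbf v(\mathbf a)=(\mathbf a,\mathbf a\cdot\tilde{\boldsymbol\xi})\in\mathbb Z^{n+2},$$

and let $\mathcal K$ consist of the parts $\mathbf a$ of the basis vectors of norm at most $U'$. Then:

(i) The span of $\mathcal K$ contains every $\mathbf a\in\mathbb Z^n$ with $\|\mathbf a\|\le U$ and $\mathbf a\cdot\boldsymbol\xi=0$.

(ii) With probability at least $1-(3U')^n\kappa$, every $\mathbf a\in\mathcal K$ has $\mathbf a^T\mathbf G=0$.

Proof. For every $\mathbf a$,

$$|\mathbf a\cdot\tilde{\boldsymbol\xi}-2^T\mathbf a\cdot\boldsymbol\xi|\le2\sqrt n\,\|\mathbf a\|.\tag{5}$$

Let $\mathbf a\ne0$ be as in (i). By (5), $\|\mathbf v(\mathbf a)\|\le3nU$. Expand $\mathbf v(\mathbf a)$ in the reduced basis, and let $j$ be the last index with a nonzero coefficient. That coefficient is an integer, so $\|\mathbf b_j^*\|\le3nU$. By (4), all of $\mathbf b_1,\dots,\mathbf b_j$ have norm at most $U'$. This proves (i).

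Each $\mathbf a\in\mathcal K$ has $\|\mathbf a\|\le U'$ and, by (5),

$$|\mathbf a\cdot\boldsymbol\xi|\le2^{-T}(1+2\sqrt n)U'\le\eta2^{-t}.\tag{6}$$

Now fix an integer vector with $\|\mathbf a\|\le U'$ and $\mathbf a^T\mathbf G\ne0$. Some $e_i$ has a coefficient of modulus at least $\eta$ in $\mathbf a\cdot\boldsymbol\xi$. Given the other entries, (6) confines $e_i$ to a ball of radius $2^{-t}$. So (6) holds with probability at most $\kappa$. There are at most $(3U')^n$ such vectors, which proves (ii). ∎

*Lemma 2*. For every set $S'$, the left kernel of $\mathbf F_{S'}$ has a basis of the following form. With $k=\dim V_{S'}$, each basis vector has at most $k+1\le P$ nonzero entries, and each of these is a $k\times k$ minor of $\mathbf F$ up to sign.

Proof. If $k=P$, the basis is empty. Otherwise choose a nonsingular $k\times k$ submatrix of $\mathbf F_{S'}$. Its columns in $\mathbf F$ span $V_{S'}$. Adjoin one further row. The signed maximal minors of the resulting $(k+1)\times k$ matrix form a kernel vector that is nonzero at the adjoined row. The $P-k$ choices of that row give linearly independent vectors. ∎

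For an integer matrix, these vectors are integral and have norm at most $P!\,B^P\le(PB)^P$.

Apply Lemma 1 with $n=P$, $\mathbf G=\mathbf F_S$, $\mathbf g=0$, $U=(PB)^P$ and $\eta=1$. Since $\log(3nU')=O(\lambda)$, the stated precision and probability follow for a suitable $c$.

On the event in (ii), $\operatorname{span}\mathcal K\subset V_S^\perp$. For any $S'$ with $\mathbf y\in V_{S'}$, Lemma 2 and (i) give

$$V_{S'}^\perp\subset\operatorname{span}\mathcal K\subset V_S^\perp.\tag{7}$$

Taking $S'=S$ shows that $\operatorname{span}\mathcal K=V_S^\perp$, so $\hat S=\operatorname{cl}(S)$.

Next take $S'$ to be the support of any solution of $\mathbf{Fz}=\mathbf y$. By (7), $V_S\subset V_{S'}$, so $\|\mathbf z\|_0\ge\dim V_S$. The columns in $I$ form a basis of $V_S$. Hence $\mathbf{Ry}$ is a solution with at most $\dim V_S$ nonzero entries, and it is a minimizer.

The computation consists of one LLL reduction and rational linear algebra, on inputs of polynomial length. ∎

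## Appendix II
### Proof of Theorem 3

Let $\omega$ be the primitive $M$-th root of unity defining the DFT. Apply Lemma 1 to the $n=PM$ numbers $\xi_{j,l}=\omega^ly_j$, where $0\le l<M$. For $\mathbf a\in\mathbb Z^{n}$, define $\mathbf a(\omega)\in\mathbb C^P$ by $a(\omega)_j=\sum_la_{j,l}\omega^l$. Then

$$\mathbf a\cdot\boldsymbol\xi=\mathbf a(\omega)\cdot\mathbf y,\qquad(\mathbf a^T\mathbf G)_i=\mathbf a(\omega)\cdot\mathbf f_i.$$

A $k\times k$ minor of $\mathbf F$ is a sum of $k!$ signed powers of $\omega$. So each vector of Lemma 2 equals $\mathbf a(\omega)$ for an integer vector with $\|\mathbf a\|\le P!$. Take $U=P^P$.

If $\|\mathbf a\|\le U'$, then $\mathbf a(\omega)\cdot\mathbf f_i$ is an algebraic integer with at most $M$ conjugates, each of modulus at most $nU'$. If it is nonzero, the product of these moduli is at least one. We may therefore take $\eta=(nU')^{-M}$.

Since $\log U'=O(PM)$, a choice $t,T=O(P^2M^2+\log\rho)$ makes the exceptional probability at most $2^{-M}$. Outside that event, the vectors $\mathbf a(\omega)$ with $\mathbf a\in\mathcal K$ span the left kernel of $\mathbf F_S$. Whether $\mathbf a(\omega)\cdot\mathbf f_i=0$ is decided exactly by division by the cyclotomic polynomial. This yields $\operatorname{cl}(S)$.

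Any $P$ columns of $\mathbf F$ are independent. For consecutive rows this is the Vandermonde determinant. For prime $M$ it is Chebotarev's theorem that all minors of the DFT matrix are nonzero [23]. As $|S|\le P-1$, the set $\operatorname{cl}(S)=S$ is independent, and a linear system gives the amplitudes. ∎

## Appendix III
### Proof of Theorem 4

Let $S$ be the set of entries drawn from the density, and condition on $S$ and $\mathbf e_{S^c}$. If $|S|>P$, the Fubini argument of Theorem 2 shows that every decoder fails almost surely. This is the lower bound. For the upper bound, assume $|S|\le P-1$.

*Step 1: finding $S$.* Fix $\mathbf F$, with entries bounded by $B$. Apply Lemma 1 to $\boldsymbol\xi=(\mathbf y,\theta_1,\dots,\theta_q)$. Here $\mathbf G$ is $\mathbf F_S$ followed by $q$ zero rows, and $\eta=1$.

A vector $\mathbf a\perp V_S$ from Lemma 2 extends to an exact integer relation for $\boldsymbol\xi$. The coefficient of $\theta_l$ is

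$$-\sum_{i\notin S:\ e_i=\theta_l}\mathbf a\cdot\mathbf f_i.$$

The extended vector has norm at most $U=(PB)^P(1+MPB)$. With polynomial precision, and except with probability $2^{-M}/3$, the first $P$ coordinates of the vectors in $\mathcal K$ therefore span $V_S^\perp$. This gives $\operatorname{cl}(S)$.

A random column lies in a fixed proper subspace with probability at most $2^{-b}$. As in Corollary 3, $\operatorname{cl}(S)=S$ is independent except with probability $M2^{-b}\le2^{-M}/3$.

*Step 2: finding the discrete entries.* We follow the method of [17], [18]. There is nothing to do if $q=1$ or $S^c$ is empty. Otherwise, let $\gamma_0$ be the least distance between two atoms.

Compute a nonzero integer vector $\mathbf a\perp V_S$ from $\mathbf F_S$ alone, by Lemma 2. Given $\mathbf F_S$, the integers $u_i=\mathbf a\cdot\mathbf f_i$ for $i\notin S$ are independent, and each takes any value with probability at most $2^{-b}$. The decoder knows, to any required accuracy,

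$$s=\mathbf a\cdot\mathbf y=\sum_{i\notin S}u_ie_i.$$

Put $n=q|S^c|$ and $U''=3M2^{n/2}$, and choose $T'$ with $3nU''2^{-T'}<\gamma_0/4$. Take integers $v_{i,l}$ and $\tilde s$ within $1$ of $2^{T'}u_i\theta_l$ and $2^{T'}s$. Consider the lattice

$$\Big\{\big(\mathbf z,\ \textstyle\sum_{i,l}z_{i,l}v_{i,l}\big):\mathbf z\in\mathbb Z^n\Big\}.$$

The vector $z_{i,l}=\mathbf 1\{e_i=\theta_l\}$ gives a lattice point within $3M$ of the target $(0,\tilde s)$. Babai's polynomial-time algorithm [24] approximates the closest lattice point within a factor $2^{n/2}$. It thus returns some $\mathbf z$ whose point is within $U''$ of the target.

Put $e_i'=\sum_lz_{i,l}\theta_l$. Then $\|\mathbf z\|\le U''$ and

$$\Big|\sum_{i\notin S}u_i(e_i'-e_i)\Big|\le2^{-T'}(U''+\sqrt n\,U''+1)<\gamma_0/4.\tag{8}$$

Fix any $\mathbf z$ with $|e'_i-e_i|\ge\gamma_0/2$ for some $i$. Given the other $u_j$, at most one integer $u_i$ satisfies (8). Hence the probability that any such $\mathbf z$ of norm at most $U''$ satisfies (8) is at most

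$$(3U'')^n2^{-b}=2^{O(q^2M^2)-b}\le2^{-M}/3.$$

Outside this event, rounding each $e_i'$ to the nearest atom gives $e_i$. Subtracting these entries and inverting $\mathbf F_S$ recovers the rest. ∎

## Appendix IV
### Proof of Theorem 5

We may fix any internal randomness, so the decoder is a finite tree. Given $S$, almost surely each question is answered "yes" exactly when $\mathbf a\perp V_S$. So $S$ determines the path and the output matrix $\mathbf R$.

Call $S$ *decodable* if its conditional probability of success is positive. Then $\mathbf{RF}$ is the identity on vectors supported in $S$, since a proper subspace has probability zero. Thus $S$ is contained in

$$I_{\mathbf R}=\{i:\mathbf{Rf}_i\text{ is the }i\text{-th unit vector}\}.$$

This set is independent, so $|I_{\mathbf R}|\le P$.

Call $S$ *typical* if $\big||S|-pM\big|\le\sqrt M$. By Chebyshev's inequality, this has probability at least $3/4$. The typical decodable sets therefore have total probability at least $1/4$. Each has probability at most $2^{-Mh(p)+O(\sqrt M)}$ and satisfies

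$$P-|S|\le\Delta:=\lceil\varepsilon M+\sqrt M\rceil.$$

Call a "yes" *new* if its vector $\mathbf a$ is outside the span of the earlier vectors answered "yes". A typical decodable set has at most $\dim V_S^\perp\le\Delta$ new answers. Their positions determine the whole path, because any other question is answered "yes" exactly when its vector lies in that span. So these sets follow at most

$$\sum_{i\le\Delta}\binom Qi\le\binom{Q+\Delta}{\Delta}$$

paths.

On a given path, $S$ is obtained by deleting at most $\Delta$ elements of $I_{\mathbf R}$. This leaves at most $\binom{M+\Delta}{\Delta}$ choices. Using $\binom a\Delta\le(3a/\Delta)^\Delta$, we get

$$\frac14\le\left(\frac{9(Q+\Delta)(M+\Delta)}{\Delta^2}\right)^{\Delta}2^{-Mh(p)+O(\sqrt M)}.$$

Finally, $\varepsilon M\le\Delta=(1+o(1))\varepsilon M\le2M$ for large $M$. Taking $\Delta$-th roots gives the theorem. ∎

## Appendix V
### Proof of Theorem 6

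As usual, the block error probability is at most the sum of the symbol error probabilities when all earlier symbols are supplied correctly. We analyze that decoder.

*Step 1: the weights are posterior probabilities.* Fix $S$. A candidate minus the true symbol is a linear form in the amplitudes on $S$. Call the candidate *correct* if this form is identically zero. The two messages entering a step involve disjoint sets of channel uses. So, almost surely, a test succeeds exactly when both candidates are correct.

By induction, the forms within a list are distinct. In a minus step, distinct pairs give distinct forms. In a plus step without a match, forms from opposite lists could agree only if both were zero, which would be a match.

The *label* $\ell$ of a message is the index of its correct candidate, or $*$ if there is none. Its *history* is the record of the tests used to produce it. The two incoming pairs (label, history) are independent and identically distributed.

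Before pruning, the minus label $\ell^-$ is $(\ell,\ell')$ if neither is $*$, and is $*$ otherwise. The tests of the plus step reveal exactly $\ell^-$. If $\ell^-=*$, the plus label $\ell^+$ is the one correct incoming candidate, or $*$. Bayes' rule now shows inductively that $\pi$ is the conditional law of the label given the history. Pruning merges labels into $*$, and preserves this property.

*Step 2: two conservation laws.* For a synthesized channel, put

$$d=\Pr\{\ell=*\},\qquad H=H(\ell\mid\text{history}).$$

The pair $(\ell^-,\ell^+)$ determines $(\ell,\ell')$ and is determined by it. Before pruning, we therefore have

$$d^{-}=2d-d^2,\qquad d^+=d^2,\qquad H^-+H^+=2H.\tag{9}$$

Suppose list-mode pruning discards total weight $\mu$ from a message. The weight of $*$ increases by $\mu$. The entropy of $\pi$ decreases by at least

$$\sum_{i\text{ discarded}}\pi_i\log\frac{\pi_*+\mu}{\pi_i}\ \ge\ \mu\log(\Lambda\mu).\tag{10}$$

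Set

$$\delta=(\varepsilon^2/12)^8,\quad m=\lceil18/\delta^3\rceil,\quad\varepsilon'=\varepsilon-\varepsilon^2,\quad\Lambda=\frac m{\varepsilon'}\,2^{h(p)/\varepsilon'}.$$

This $\Lambda$ has the stated size. Follow a uniformly random sequence of plus and minus steps in list mode. Let $d_j$ and $H_j$ be the values after $j$ steps, so that $d_0=p$ and $H_0=h(p)$. Let $W$ be the total expected weight discarded in the first $m$ steps.

By (9), (10) and the convexity of $\mu\log(\Lambda\mu)$,

$$h(p)\ge W\log(\Lambda W/m).$$

The choice of $\Lambda$ forces $W\le\varepsilon'$. Hence

$$\mathbb E\,d_j\le p+\varepsilon'\qquad(j\le m).\tag{11}$$

*Step 3: reaching a reliable channel.* Let $\tau$ be the first depth at which the synthesized channel satisfies $\mathbb E[1-\max_i\pi_i]\le\delta$. The maximum is over candidates, and is zero for an empty list.

If $j<\tau$ and $d_j\le\delta/2$, a plus step finds a match with probability at least $1-\delta$, and gives $\tau=j+1$. Therefore

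$$\sum_{j<m}\Pr\{j<\tau,\ d_j\le\delta/2\}\le2.$$

Pruning only increases $d$, so (9) gives $\mathbb E\,d_{j+1}^2\ge\mathbb E\,d_j^2+\mathbb E[d_j^2(1-d_j)^2]$. Therefore

$$\sum_{j<m}\Pr\{\delta/2<d_j<1-\delta\}\le16/\delta^2.$$

For some $j<m$, it follows that $\Pr\{j<\tau,\ d_j<1-\delta\}\le\delta$. Also $\Pr\{d_j\ge1-\delta\}\le\mathbb E\,d_j+\delta$. By (11),

$$\Pr\{\tau\le m\}\ge1-p-\varepsilon'-2\delta.\tag{12}$$

On paths with $\tau\le m$, the decoder uses single mode from depth $\tau$ onward. All other paths are frozen.

*Step 4: single mode.* Write $\alpha=\pi_*$ and $Z=\sqrt2\,\mathbb E\sqrt\alpha$. The symbol error probability is at most $Z$, and $Z_\tau\le\sqrt{2\delta}$.

A minus step gives $\alpha^-=D\le\alpha+\alpha'$, so $Z^-\le2Z$. A plus step gives $\alpha^+=0$ after a match. With conditional probability $D\le2\max(\alpha,\alpha')$ there is no match, and then $\alpha^+=\min(\alpha,\alpha')/D$. The conditional mean of $\sqrt{\alpha^+}$ is thus at most $\sqrt{2\alpha\alpha'}$. Hence $Z^+\le Z^2$.

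We finish with a version of the standard rate-of-polarization argument [25]. Let $A_i=-\log Z_{\tau+i}$, and let $K_i$ count the plus steps among the first $i$ steps after $\tau$. A plus step gives $A_{i+1}\ge2A_i$, and a minus step gives $A_{i+1}\ge A_i-1$. Consequently,

$$2^{-K_i}A_i\ge A_0-Y,\qquad Y=\sum_{i\ge0}2^{-K_i}=\sum_{k\ge0}2^{-k}g_k,$$

where the $g_k$ are i.i.d. with $\Pr\{g_k=l\}=2^{-l}$ for $l\ge1$. By convexity, $\mathbb E\,2^{Y/4}\le\mathbb E\,2^{g_0/2}<3$. Given the path up to $\tau$, Markov's inequality yields

$$\Pr\{Y>A_0-1\}\le3(2Z_\tau)^{1/4}\le4\delta^{1/8}.$$

Outside this event, $A_i\ge2^{K_i}$ for all $i$. By the law of large numbers, the final value of $Z$ is then at most $2^{-M^\beta}/M$, except on a further $o(1)$ fraction of paths.

Use the paths that meet this bound as information indices. By (12), their fraction is at least

$$1-p-\varepsilon'-2\delta-4\delta^{1/8}-o(1)\ \ge\ 1-p-\varepsilon$$

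for large $M$. The union bound gives $P_e\le2^{-M^\beta}$.

By (9) and monotonicity, $d$ always dominates the corresponding BEC erasure probability. Since $d\le Z$ in single mode, the selected indices belong to $\mathcal C_{p,\beta}$. Pruned lists have at most $\Lambda$ candidates, so each of the $O(M\log M)$ steps costs $O(\Lambda^2)$ operations. ∎
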